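\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Efficient Network Structures with Randomly Perturbed Separable Connection Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the connections model with separable costs, a connected efficient network is a generalized star. We ask whether this survives when the cost of every pair receives an independent shock. Agent costs are i.i.d.\ and bounded. Shocks are i.i.d., continuous, bounded below and of finite mean. The population grows while these distributions stay fixed. An agent's \emph{net cost} is the lowest possible cost of one of her links, less the value of shortening one distance from two to one. We assume that it is almost surely nonzero, and positive for a share $\pi>0$ of agents. We express the limiting welfare loss per agent as an infimum over intersecting families of hubs. When the mean net cost is positive, we find a sharp threshold: the efficient network is, with high probability, exactly a generalized star for every shock distribution with a log-concave tail, however large its scale, if and only if $\pi\geq 1/3$. Neither the tail condition nor the condition on the mean can be dropped.
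\end{abstract}

\section{Introduction}

Models of network formation often predict that welfare is highest when one agent is linked to everybody. This prediction is usually derived from costs of a special form, so it matters whether it persists when costs have that form only on average.

We work in the \emph{connections model} of \citet{JW}, where an agent pays for her own links and benefits from everyone she can reach, by an amount that falls with distance. Heterogeneous versions have been studied with spatial costs \citep{JG,CR} and with groups or types of agents \citep{JR,GGK,SS}. The closest work is that of \citet{HMD}, who take the cost of a link $ij$ to be \emph{separable}, equal to $c_i+c_j$. They show that a connected efficient network is then a \emph{generalized star}. The cheapest agent is linked to all others, and any other link is present exactly when it is worth its cost as a shortcut.

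Here we let the link cost $c_i+c_j+\xi_{ij}$, where the $\xi_{ij}$ are independent shocks. Agent effects plus a pair shock is a standard specification in empirical work on networks \citep{Gr}. The shocks work against the star. A single center must accept all of her $n-1$ shocks, whereas several hubs would let agents choose their cheaper links. To our knowledge, the efficient network for such costs has not been determined.

We study large populations under the assumptions of Section~\ref{sec:model}. Proposition~\ref{prop:criterion} reduces the problem to an optimization over intersecting families of sets, which decides, except at a tie, whether the efficient network is a generalized star. Proposition~\ref{prop:main} is the main result. It concerns shocks with log-concave tails and populations whose mean net cost is positive. If at least one third of the agents have positive net cost, then with high probability the efficient network is exactly a generalized star, whatever the scale of the shocks. If their share is positive but below one third, large exponential shocks destroy the star.

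Two earlier lines of work bear on the proofs. Intersecting families were used to count edges in sparse graphs of diameter two by \citet{PS}. We adapt that idea to random costs and to networks that may contain a dense random part.\footnote{\citet{AFW} study randomly weighted spanning \emph{trees} of bounded diameter. Every tree of diameter two is a star, so our question does not arise there.} Second, \citet{LPP} bounded expected shortest paths and minimum cuts under exponential weights by electrical quantities, and \citet{Lo} extended their bound to polyhedra whose blockers have 0--1 vertices. Families of hubs need not have this integrality property; the family of all pairs from three hubs does not. Lemma~\ref{lem:exp} gives a different bound, valid for every set family when the exponential weights are i.i.d. It is the source of the constant $1/3$.

\section{Model}\label{sec:model}

There are $n$ agents. In a network $g$, let $N_i$ be the set of neighbors of $i$ and $d_{ij}$ the distance from $i$ to $j$. Benefits satisfy $b(k)>b(k+1)>0$ for $k\geq1$, and $b(\infty)=0$. A network is \emph{efficient} if it maximizes
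\[
U(g)=\sum_i\sum_{j\neq i}b(d_{ij})-\sum_{ij\in g}(c_i+c_j+\xi_{ij}).
\]
Let $\underline c$ be the lowest point in the support of the agent costs, and put
\[
w_{ij}=c_i+c_j+\xi_{ij}-2\big(b(1)-b(2)\big),\qquad
x_i=c_i+\underline c-2\big(b(1)-b(2)\big).
\]
We call $x_i$ the \emph{net cost} of agent $i$. The letters $x$ and $\xi$ denote independent copies of $x_i$ and $\xi_{ij}$. We assume the following throughout.

\begin{itemize}
\item[(A1)] The $c_i$ are i.i.d.\ and bounded.
\item[(A2)] The shocks $\xi_{ij}=\xi_{ji}$ are i.i.d.\ over pairs and independent of the $c_i$. They have a finite mean $\mu$ and a continuous tail $G(y)=\Pp(\xi>y)$. The lowest point of their support is $0$.\footnote{Any other finite lowest point can be absorbed into the $c_i$.}
\item[(A3)] $\Pp(x=0)=0$ and $\pi:=\Pp(x>0)>0$.
\end{itemize}

The function $b$ and both distributions are fixed, and \emph{w.h.p.}\ means with probability tending to one as $n\to\infty$. Agent $i$ is \emph{outer} if $x_i>0$ and \emph{inner} if $x_i<0$. Note that $w_{ij}\geq x_i+\xi_{ij}$ for all $j$.

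Call a pair \emph{far} if its distance exceeds two, and write $y^{\pm}=\max(\pm y,0)$. Then $U(g)=n(n-1)b(2)+\sum_{i<j}w_{ij}^--L(g)$, where
\[
L(g)=\sum_{ij\in g}w_{ij}^++\sum_{ij\notin g}w_{ij}^-+2\sum_{\{i,j\}\text{ far}}\big(b(2)-b(d_{ij})\big).
\]
Efficient networks therefore minimize the \emph{loss} $L$. All of its terms are nonnegative, and each far pair contributes at least $\gamma=2(b(2)-b(3))$.

The \emph{generalized star} $g_h$ consists of all links at $h$ and all links with $w_{ij}<0$. Its loss is $\sum_{j\neq h}w_{hj}^+$. Without shocks, and with $h$ the cheapest agent, it is the network of \citet{HMD}.

The competing designs use a finite set $H$ of hubs. A nonempty family $\cF$ of subsets of $H$ is \emph{intersecting} if any two members, equal or not, meet. Let $\cF^*$ consist of the subsets of $H$ that meet every member of $\cF$, so that $\cF\subseteq\cF^*$. In the design given by $\cF$, an outer agent links to her cheapest set of hubs in $\cF$, and an inner agent to her cheapest set in $\cF^*$. With independent shocks $(\xi_h)_{h\in H}$, define
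\[
Y_\cF=\begin{cases}
\min_{F\in\cF}\sum_{h\in F}(x+\xi_h)&\text{if }x>0,\\[2pt]
\min_{F\in\cF^*}\sum_{h\in F}(x+\xi_h)^+&\text{if }x<0,
\end{cases}
\qquad \Lambda(\cF)=\E Y_\cF .
\]
A single hub gives $\Lambda_1=\E(x+\xi)^+$. Let $\Lambda_2$ be the infimum of $\Lambda(\cF)$ over all finite $H$ and all intersecting families on $H$ with no one-element member.

\subsection{Efficient Structures under Perturbed Separable Costs}

Lemma~\ref{lem:hubs} shows that every network with a loss of order $n$ nearly contains one of these designs, and Proposition~\ref{prop:criterion} turns this into a criterion for the star. Lemmas~\ref{lem:exp} and~\ref{lem:trade} then compare the designs, which leads to Proposition~\ref{prop:main}.

We use the inequality of \citet{Ho}: a sum of at most $n$ independent variables in $[0,M]$ deviates from its mean by more than $\epsilon n$ with probability at most $2e^{-2\epsilon^2n/M^2}$. It thus controls polynomially many such sums at once.

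\begin{lemma}\label{lem:hubs}
For all $C,\delta>0$ there is an $m$ such that the following holds w.h.p. For every network $g$ with $L(g)\leq Cn$, there are a set $H$ of at most $m$ agents and an intersecting family $\cF$ on $H$ such that:
\begin{itemize}
\item[(a)] $N_i\cap H\in\cF$ for all but $\delta n$ outer agents $i$;
\item[(b)] $\sum_{i\notin H}\sum_{h\in N_i\cap H}w_{ih}^+\geq(\Lambda(\cF)-\delta)n$;
\item[(c)] either $|H|=1$ or $\cF$ has no one-element member.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\epsilon<\min(\pi/20,\delta/5)$. For $\tau\in(0,1)$, let
\[
O=\{i:x_i>\tau\},\quad I=\{i:x_i<0,\ G(\tau-x_i)\geq\tau\},\quad I_0=\{i:x_i<0,\ G(-x_i)=0\}.
\]
By (A2) and (A3) we can fix $\tau$ so small that w.h.p.\ these sets contain all but $\epsilon n$ agents.

Call a link of $g$ \emph{dear} if $w_{ij}>\tau$, and let $\ell_i$ be the number of dear links at $i$. Every link at an agent of $O$ is dear, and $\sum_i\ell_i\leq Bn$ with $B=2C/\tau$. Put $D=\lceil B/\epsilon\rceil$ and $\theta_0=1$. Given $\theta_r$, define
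\[
m_r=\lceil B/\theta_r\rceil,\qquad \eta_r=\epsilon2^{-m_r},\qquad
\theta_{r+1}=\min\Big\{\frac{\theta_r}{2},\frac{\eta_r}{2k_rD}\Big\},
\]
where $k_r$ is the least positive integer with $(1-\tau^D)^{k_r}\leq\eta_r$. Let $m=m_D$. None of these constants depends on $n$ or $g$.

\emph{Step 1: the hubs.} For some $0\leq r<D$, the sum of $\ell_i$ over the agents with $\theta_{r+1}n\leq\ell_i<\theta_rn$ is at most $\epsilon n$. Call these agents \emph{intermediate}, and write $\eta=\eta_r$ and $k=k_r$. Let $H=\{h:\ell_h\geq\theta_rn\}$, so that $|H|\leq m_r$.

An agent of $O\setminus H$ is \emph{ordinary} if she has at most $D$ neighbors, none of them intermediate. At most $2\epsilon n$ agents of $O\setminus H$ are not ordinary. For ordinary $i$, let $A_i=N_i\setminus H$, and let $R_i$ be the set of agents who have a dear link to a member of $A_i$. Then
\[
|R_i|\leq D\theta_{r+1}n\leq\frac{\eta n}{2k}.
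\]
For $F\subseteq H$, let $V_F$ be the set of ordinary agents with $N_i\cap H=F$, and put $\cF=\{F:|V_F|\geq\eta n\}$. The sets outside $\cF$ account for at most $\epsilon n$ ordinary agents. So $N_i\cap H\in\cF$ for all but $3\epsilon n$ agents of $O\setminus H$, and hence for all but $5\epsilon n$ outer agents. This gives (a).

\emph{Step 2: $\cF$ is intersecting and has a small member.} Suppose that $F,F'\in\cF$ are disjoint. Then each $i\in V_F$ is far from every agent of $V_{F'}$ outside $\{i\}\cup A_i\cup R_i$. This gives at least $\frac12\eta n(\frac12\eta n-D-1)$ far pairs. For large $n$ that is impossible, since there are at most $Cn/\gamma$.

Choose $x_0>0$ with $\Pp(x>x_0)>\pi/2$, and put $D_0=\lceil 8C/(\pi x_0)\rceil$. Neither depends on $\epsilon$. W.h.p.\ at least $\pi n/2$ agents have $x_i>x_0$. Their degrees sum to at most $2Cn/x_0$, so at least $\pi n/4>5\epsilon n$ of them have degree at most $D_0$. Hence $\cF$ has a member $F_0$ with $|F_0|\leq D_0$.

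\emph{Step 3: inner agents also use the hubs.} Fix pairwise disjoint sets $A^1,\dots,A^k$ of at most $D$ agents each. For $j$ outside their union, consider the event
\begin{equation}\label{eq:lucky}
j\in I,\ \text{ and each }A^l\text{ contains some }v\text{ with }x_j+\xi_{jv}\leq\tau.
\end{equation}
These events are independent over $j$, and each has probability at most $(1-\tau^D)^k\leq\eta$. So w.h.p., for every $r<D$ and every choice of the sets, at most $2\eta n$ agents satisfy \eqref{eq:lucky}.

Now let $F\in\cF$. Only $O(\sqrt n)$ agents are far from more than $\sqrt n$ others. Avoiding them, choose distinct $i_1,\dots,i_k\in V_F$ in turn, each outside the sets $R_i$ of those chosen before. This is possible because those sets cover at most $\eta n/2$ agents. Since all links at ordinary agents are dear, the sets $A^l=A_{i_l}$ are pairwise disjoint.

Let $j\in I\setminus H$ have no neighbor in $F$. With at most $\eta n/2+o(n)$ exceptions, $j$ lies outside every $\{i_l\}\cup A_{i_l}\cup R_{i_l}$ and is far from no $i_l$. She then has a link that is not dear into each $A^l$, so she satisfies \eqref{eq:lucky}. Thus at most $3\eta n$ agents of $I\setminus H$ have no neighbor in $F$. Summing over $F$, we get $N_j\cap H\in\cF^*$ for all but $3\epsilon n$ agents of $I\setminus H$.

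\emph{Step 4: the cost.} If $\cF$ has a member $\{h\}$, then all members of $\cF$ and $\cF^*$ contain $h$. In that case replace $H$ by $\{h\}$ and $\cF$ by $\{\{h\}\}$, and take $F_0=\{h\}$. This preserves (a) and ensures (c).

For $i\notin H$, let $Y_i$ be the value of $Y_\cF$ at $x_i$ and $(\xi_{ih})_{h\in H}$. Almost surely $Y_i=0$ for $i\in I_0$. By Steps 1 and 3, all but $7\epsilon n+m\leq8\epsilon n$ agents $i\notin H$ satisfy
\[
\sum_{h\in N_i\cap H}w_{ih}^+\geq Y_i .
\]
For each fixed pair $(H,\cF)$ the $Y_i$ are i.i.d., and there are polynomially many pairs with $|H|\leq m$. Put $M=\epsilon^{-1/2}$. W.h.p., for all these pairs,
\[
\sum_{i\notin H}\min(Y_i,M)\geq\big(\E\min(Y_\cF,M)-\epsilon\big)n.
\]
Since $F_0\in\cF\subseteq\cF^*$, the variable $Y_\cF$ is stochastically dominated by a sum $W$ of $D_0$ independent copies of $\sup|x|+\xi$. The left side of (b) is therefore at least
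\[
\big(\Lambda(\cF)-\E(W-M)^+-\epsilon-8\sqrt\epsilon\,\big)n.
\]
The variable $W$ is integrable and does not depend on $\epsilon$, so (b) holds when $\epsilon$ is small enough.
\end{proof}

Although Lemma~\ref{lem:hubs} is approximate, it identifies the efficient network exactly when a single hub is strictly best.

\begin{proposition}\label{prop:criterion}
Under (A1)--(A3), $\frac1n\min_gL(g)\to\min(\Lambda_1,\Lambda_2)$ in probability. Moreover:
\begin{itemize}
\item[(a)] If $\Lambda_1<\Lambda_2$, then w.h.p.\ the efficient networks are exactly the generalized stars $g_h$ for which $h$ minimizes $\sum_{j\neq h}w_{hj}^+$.
\item[(b)] If $\Lambda_2<\Lambda_1$, then there is a $\kappa>0$ such that w.h.p.\ no efficient network has an agent of degree $(1-\kappa)n$ or more.
\end{itemize}
\end{proposition}

\begin{proof}
Fix an intersecting family $\cF$ and $\epsilon>0$, and let the $|H|$ cheapest agents be its hubs. Their costs tend to $\underline c$ in probability. Form all links with $w_{ij}<0$ and all links inside $H$. Link each remaining agent to a set of hubs that attains the minimum in $Y_\cF$, except that agents with $-\epsilon\leq x_i<0$ are linked to all of $H$.

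The only pairs that could be far are those with $x_i,x_j<-\epsilon$. For such a pair, each other agent $v$ independently has a fixed positive probability of satisfying $c_v<\underline c+\epsilon/2$ and $\xi_{iv},\xi_{jv}<\epsilon/2$. In that case $v$ is a common neighbor. By a union bound, w.h.p.\ no pair is far.

The choice of $H$ does not depend on the shocks. By the law of large numbers, w.h.p.\ the loss per agent is at most
\[
\Lambda(\cF)+|H|\,\mu\,\Pp(-\epsilon\leq x<0)+\epsilon .
\]
Letting $\epsilon\to0$ and optimizing over $\cF$ gives the upper bound in the limit. The lower bound follows from Lemma~\ref{lem:hubs} with $C=\Lambda_1+1$.

For (a), take $\delta<(\Lambda_2-\Lambda_1)/2$. W.h.p.\ every efficient $g$ has $L(g)\leq(\Lambda_1+\delta)n$, so Lemma~\ref{lem:hubs} must yield a single hub $h$. The links at $h$ contribute at least $(\Lambda_1-\delta)n$ to the loss, and all other terms contribute at most $2\delta n$.

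Suppose that some $v\neq h$ is not linked to $h$, and let $x_0$ be as in Step 2 above. Each $i\notin\{h,v\}$ with $x_i>x_0$ either is far from $v$ or has a link to someone other than $h$. Such a link contributes more than $x_0$ and serves at most two of these agents. The other terms thus total at least $(\pi n/2-2)\min(\gamma,x_0/2)$, which is a contradiction for small $\delta$. So $h$ is linked to everyone. Almost surely no $w_{ij}$ is zero, and then $g_h$ is the unique best network with this property. This proves (a).

For (b), take $\delta=(\Lambda_1-\Lambda_2)/4$. For a large constant $M$, w.h.p.\ every $h$ satisfies $\sum_{i\neq h}\min((x_i+\xi_{ih})^+,M)\geq(\Lambda_1-\delta)n$. Put $\kappa=\delta/M$. A network with a degree of at least $(1-\kappa)n$ then has loss at least $(\Lambda_1-2\delta)n=(\Lambda_2+2\delta)n$, so w.h.p.\ it is not efficient.
\end{proof}

Since $\Lambda_2\geq2\E x^+$ and $\Lambda_1\leq\E x^++\mu$, part (a) applies whenever $\mu<\E x^+$. Larger shocks require a bound on what agents can gain by choosing among hubs.

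Let $\cA$ be any nonempty family of subsets of a finite set $H$. Let $f_\cA(p)$ be the probability that a random set, which includes each element independently with probability $p$, contains a member of $\cA$. With independent exponential weights $\zeta_h$ of mean one, define
\[
s(\cA)=\int_0^1f_\cA(p)\,dp,\qquad z(\cA)=\E\min_{A\in\cA}\sum_{h\in A}\zeta_h .
\]
Equivalently, put $H$ and one extra marker in a uniformly random order. Then $s(\cA)$ is the probability that some member of $\cA$ lies entirely before the marker. For $S\subseteq H$, write $\cA/S=\{A\setminus S:A\in\cA\}$, which is a family on $H\setminus S$.

\begin{lemma}\label{lem:exp}
Every nonempty family satisfies $z(\cA)\geq\Psi(s(\cA))$, where
\[
\Psi(s)=\max\Big\{\frac1s-1,\ \frac52-3s,\ 4-6s\Big\}\qquad(s>0).
\]
\end{lemma}

\begin{proof}
The function $\Psi$ is convex and decreasing. It equals $4-6s$ on $[\frac13,\frac12]$, equals $\frac52-3s$ on $[\frac12,\frac23]$, and equals $\frac1s-1$ elsewhere.

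We use induction on $|H|$. If $\emptyset\in\cA$, which covers the case $H=\emptyset$, both sides are zero. Otherwise write $s,z$ for the values of $\cA$, and $s_h,z_h$ for those of $\cA/\{h\}$. Conditioning on the first item in the random order gives $(|H|+1)s=\sum_hs_h$, that is,
\begin{equation}\label{eq:sum}
\sum_h(s_h-s)=s.
\end{equation}

Fix all weights except $\zeta_h$. The minimum weight of a member equals its value at $\zeta_h=0$ plus $\min(\zeta_h,q)$, for some $q\in[0,\infty]$. Almost surely, $h$ belongs to the lightest member exactly when $\zeta_h<q$. Since $\E\min(\zeta_h,q)=\Pp(\zeta_h<q)$, the probability that $h$ belongs to the lightest member is $z-z_h$.\footnote{This identity is known from the random assignment problem; see \citet{LW}.}

Call a vector $\lambda\geq0$ a \emph{cover} if $\sum_{h\in A}\lambda_h\geq1$ for all $A\in\cA$. By the induction hypothesis, every cover satisfies
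\[
\sum_h\lambda_h\big(z-\Psi(s_h)\big)\geq\sum_h\lambda_h(z-z_h)\geq1.
\]
It is therefore enough to find a cover with
\[
T:=\sum_h\lambda_h\big(\Psi(s)-\Psi(s_h)\big)\leq1.
\]

\emph{Case 1: $s\leq\frac13$ or $s\geq\frac23$.} Take $\lambda_h=s_h$. This is a cover, because $s_h\geq1/|A|$ whenever $h\in A\in\cA$. By \eqref{eq:sum}, $T\leq\sum_hs_h(1/s-1/s_h)=1$.

\emph{Case 2: $\frac12\leq s<\frac23$.} Here $\Psi(s)-\Psi(s_h)\leq3(s_h-s)$. There is at most one one-element member, since two would give $s\geq\frac23$. If there is none, take $\lambda_h=\frac12$ for all $h$, so that $T\leq\frac32s<1$. If $\{v\}\in\cA$, take $\lambda_v=1$ and $\lambda_h=\frac12$ for $h\neq v$. Then $s_v=1$, and \eqref{eq:sum} gives
\[
T\leq\Big(\frac52-3s\Big)+\frac32\big(s-(1-s)\big)=1.
\]

\emph{Case 3: $\frac13<s<\frac12$.} View the two-element members as the edges of a graph, and let $V$ be their union. There is no one-element member and no triangle, since either would give $s\geq\frac12$. Take $\lambda_h=\frac12$ on $V$ and $\lambda_h=\frac13$ elsewhere. Put $a=\frac12-s>0$, and put $u_h=s_h-\frac12\geq0$ for $h\in V$.

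For $h\notin V$, the bound $\Psi(s_h)\geq4-6s_h$ shows that the term of $h$ in $T$ is at most $2(s_h-s)$. For $h\in V$, the bound $\Psi(s_h)\geq1-3u_h$ shows that it is at most
\[
\tfrac12(6a+3u_h)=2(s_h-s)+a-\tfrac12u_h .
\]
By \eqref{eq:sum}, $T\leq1+(|V|-2)a-\frac12\sum_{h\in V}u_h$. So it remains to check that
\begin{equation}\label{eq:graph}
(|V|-2)\,a\leq\frac12\sum_{h\in V}u_h .
\end{equation}
This is clear if $|V|\leq2$. Suppose next that the graph is a star with center $v$ and $r\geq2$ edges. Then $s\geq\int_0^1p(1-(1-p)^r)\,dp$ and $s_v\geq r/(r+1)$, so
\[
(r-1)a\leq\frac{r-1}{(r+1)(r+2)}\leq\frac{r-1}{4(r+1)}\leq\frac{u_v}2 .
\]
In the remaining case the graph has two disjoint edges. Then $s\geq\int_0^1(2p^2-p^4)\,dp=\frac7{15}$, so $a\leq\frac1{30}$. Any $h\in V$ has a neighbor $v$, and one of the two disjoint edges avoids $v$. Thus $\cA/\{h\}$ contains $\{v\}$ and a set of size at most two that avoids $v$. It follows that $s_h\geq\int_0^1(p+(1-p)p^2)\,dp=\frac7{12}$. Hence $\frac12u_h\geq\frac1{24}>a$ for every $h\in V$, which proves \eqref{eq:graph}.
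\end{proof}

We say that the shocks have a \emph{log-concave tail} if $\log G$ is concave on $[0,\infty)$. This is the usual condition of a nondecreasing hazard rate. It holds for exponential, uniform and truncated normal shocks, and it is unaffected by scaling. The next lemma shows that for such shocks, whatever inner agents save through a choice of hubs, beyond the size of their own net cost, is paid at least twice over by each outer agent.

\begin{lemma}\label{lem:trade}
Suppose that the shocks have a log-concave tail. For every intersecting family $\cF$ there is a $\Delta\geq0$ such that, for all $t>0$,
\[
\E\min_{F\in\cF}\sum_{h\in F}\xi_h\geq\mu+2\Delta,\qquad
\E\min_{F\in\cF^*}\sum_{h\in F}(\xi_h-t)^+\geq\E(\xi-t)^+-t-\Delta .
\]
\end{lemma}

\begin{proof}
No order has a member of $\cF$ before the marker and a member of $\cF^*$ after it. Hence $s(\cF)+s(\cF^*)\leq1$. Since $\cF\subseteq\cF^*$, the number $s=s(\cF)$ is at most $\frac12$. Put $\Delta=3\mu(\frac12-s)$.

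We use a standard comparison with the exponential law \citep{BP}. Let $R$ have mean $\nu$ and a log-concave tail that equals one at zero. This tail is at least $e^{-y/\nu}$ up to some point and at most $e^{-y/\nu}$ afterwards, and the two have the same integral. So $\E\min(R,q)\geq\E\min(\nu\zeta,q)$ for all $q\in[0,\infty]$, where $\zeta$ is exponential with mean one. As a function of one weight $y$, the minimum weight of a member is a constant plus $\min(y,q)$. Replacing such weights, one at a time, by exponentials of the same mean therefore cannot raise the expected minimum. By Lemma~\ref{lem:exp}, the first expectation is at least $\mu(4-6s)=\mu+2\Delta$.

For the second inequality let $\rho=G(t)<1$. The claim is trivial if $\rho=0$. Otherwise let $\nu=\E[\xi-t\mid\xi>t]$, so that $\E(\xi-t)^+=\rho\nu$. The conditional tail $G(t+y)/\rho$ is log-concave. By concavity of $\log G$, it is at most $G(y)$ and at most $\rho^{y/t}$. Integrating gives
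\begin{equation}\label{eq:nu}
\nu\leq\mu,\qquad t\geq\nu\ln(1/\rho)\geq\nu(1-\rho).
\end{equation}

Let $S=\{h:\xi_h\leq t\}$. Given $S$, the comparison and Lemma~\ref{lem:exp} bound the expected minimum below by $\nu\Psi(s(\cF^*/S))$. Moreover,
\[
\E\,s(\cF^*/S)=\int_0^1f_{\cF^*}(1-\rho+\rho p)\,dp\leq\frac{s(\cF^*)}{\rho}\leq\frac{1-s}{\rho}=:v .
\]
By Jensen's inequality and monotonicity, the second expectation is at least $\nu\Psi(v)$.

We claim that $\Psi(v)-\frac12\geq\rho(2-3v)$. If $v\leq\frac23$, this follows from $\Psi(v)-\frac12\geq2-3v\geq0$. If $v>\frac23$, it follows from $\Psi(v)-\frac12\geq(2-3v)/(2v)$ and $\rho v=1-s\geq\frac12$. Combining the claim with \eqref{eq:nu}, we get
\[
\nu\Psi(v)-\rho\nu+t\geq\nu\big(\Psi(v)+1-2\rho\big)\geq\nu\Big(\frac32-3\rho v\Big)=-3\nu\Big(\frac12-s\Big)\geq-\Delta,
\]
as required.
\end{proof}

The ratio of two to one in Lemma~\ref{lem:trade} determines the share of outer agents that protects the star.

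\begin{proposition}\label{prop:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] Suppose that $\pi\geq\frac13$ and $\E x>0$. Then for every shock distribution with a log-concave tail, w.h.p.\ the efficient networks are exactly the generalized stars $g_h$ for which $h$ minimizes $\sum_{j\neq h}w_{hj}^+$.
\item[(b)] Suppose that $\pi<\frac13$. Then for exponential shocks with a large enough mean, w.h.p.\ no generalized star is efficient.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), let $\cF$ be intersecting with no one-element member, and take $\Delta$ from Lemma~\ref{lem:trade}. An outer agent pays her net cost at least twice, so for $x>0$,
\[
\E[Y_\cF\mid x]\geq2x+\mu+2\Delta=\E[(x+\xi)^+\mid x]+x+2\Delta .
\]
For $x<0$, the lemma with $t=-x$ gives
\[
\E[Y_\cF\mid x]\geq\E[(x+\xi)^+\mid x]+x-\Delta .
\]
Averaging over $x$ yields $\Lambda(\cF)\geq\Lambda_1+\E x+(3\pi-1)\Delta$. Hence $\Lambda_2\geq\Lambda_1+\E x>\Lambda_1$, and Proposition~\ref{prop:criterion}(a) applies.

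For (b), take $\cF=\{\{1,2\}\}$. Outer agents link to both hubs, and inner agents link to the cheaper one. Compared with a single hub, an outer agent pays $x+\mu$ more on average. An inner agent pays $\frac12\mu e^{2x/\mu}$ instead of $\mu e^{x/\mu}$. Since $x$ is bounded,
\[
\frac{\Lambda(\cF)-\Lambda_1}{\mu}\longrightarrow\pi-\frac{1-\pi}2<0\qquad\text{as }\mu\to\infty .
\]
So $\Lambda_2<\Lambda_1$ for large $\mu$, and Proposition~\ref{prop:criterion}(b) applies.
\end{proof}

\subsection{Characteristics of Networks with Perturbed Separable Costs}

Some examples below use net costs with two values, $-t<0<u$. These arise from the agent costs $\beta-t/2$ and $\beta+t/2+u$, where $\beta=b(1)-b(2)\geq t/2$.

\subsubsection{Loss of the center}

Neither of the other two hypotheses of Proposition~\ref{prop:main}(a) can be removed. In each example $\Lambda_2<\Lambda_1$, so w.h.p.\ every agent in an efficient network lacks a link to a fixed positive share of the population.

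First we drop the tail condition. Let $\pi=1$ and $\xi=\sigma\zeta^2$ with $\zeta$ exponential of mean one, so that $\mu=2\sigma$. Let $\cF$ consist of all pairs from three hubs. The smallest and second smallest of three such exponentials have second moments $\frac29$ and $\frac{19}{18}$. Hence $\Lambda(\cF)=2\E x+\frac{23}{18}\sigma$. This is below $\Lambda_1=\E x+2\sigma$ once $\sigma>\frac{18}{13}\E x$.

Next we drop the condition $\E x>0$. Let $\pi=\frac13$ and $t=\ln\frac32$, and let the shocks be exponential with mean one. Take $\cF=\{\{1,2\},\{1,3\}\}$. Compared with a single hub, an outer agent pays $u+\frac12$ more. An inner agent pays $\min(y_1,y_2+y_3)$ instead of $y_1$, where $y_h=(\xi_h-t)^+$. Her expected saving is
\[
\E(y_1-y_2-y_3)^+=e^{-t}\big(\E e^{-y_2}\big)^2=\Big(\frac23\Big)^3=\frac8{27}.
\]
Thus $\Lambda(\cF)-\Lambda_1=\frac13(u+\frac12)-\frac{16}{81}$, which is negative for $u<\frac5{54}$.

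\subsubsection{Degrees in the periphery}

In a generalized star, every outer agent other than the center has exactly one link. When outer agents are rare, efficiency can give them arbitrarily many links, although they are the most expensive agents.

Fix $t$ and $u$, and let the shocks be exponential with mean one. We let $n\to\infty$ first and then $\pi\to0$. The family whose only member is a set of $k$ hubs has
\[
\Lambda(\cF)=\pi k(u+1)+(1-\pi)e^{-kt}/k .
\]
Taking $k=\lceil t^{-1}\ln(1/\pi)\rceil$ shows that the efficient loss per agent is $O(\pi\ln(1/\pi))$. Every link at an outer agent adds at least $u$ to the loss, so w.h.p.\ the average degree of outer agents is $O(\ln(1/\pi))$.

Conversely, if an intersecting family $\cF$ has a member of size $k$, then every set in $\cF^*$ meets it, and so $\Lambda(\cF)\geq(1-\pi)e^{-kt}/k$. Apply Lemma~\ref{lem:hubs} to an efficient network, with any $\delta\leq\pi$. The resulting family has $\Lambda(\cF)=O(\pi\ln(1/\pi))$, so each of its members has size at least $(1-o(1))\,t^{-1}\ln(1/\pi)$. Since $\delta$ is arbitrary, w.h.p.\ all but a vanishing fraction of outer agents have at least this many links.

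\section{Conclusion}

The generalized star does not depend on exact separability. In a large population with positive mean net cost and at least one third of outer agents, it remains exactly efficient w.h.p.\ under independent shocks of any scale with a log-concave tail. The fraction one third is best possible.

These results are asymptotic, and we give no useful bound on the population size that they require. When the star fails, Proposition~\ref{prop:criterion} gives the loss as an infimum, but we have not identified the best family of hubs. We also do not treat the tie $\Lambda_1=\Lambda_2$, or an atom of net costs at zero. In the latter case the agents at the atom can have many links of very small positive cost, and our reduction to boundedly many hubs does not apply.

\end{document}
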